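# A Short Proof of Selection Consistency for Favored Bandwidth Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the favored bandwidth independence screening of Feng, Wu and Stefanski is selection consistent. The proof expands the residual sum of squares and writes the cross term as two martingales and a negligible diagonal. It needs no covering argument, no sup-norm rate for the regression estimates and no imported trace expansion. It retains the original dimension, signal strength and decaying density bound, and it gives the sharp lower threshold for the penalty.

*Keywords:* bandwidth, martingale, Nadaraya–Watson estimator, variable screening
*MSC:* 62G08, 62G20

## 1. Introduction

When predictors far outnumber observations, it is common to examine them one at a time and discard those that appear useless. Fan and Lv (2008) justified this practice for linear models. Nonparametric versions have been built from splines (Fan et al., 2011) and from local empirical likelihood (Chang et al., 2016).

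Feng, Wu and Stefanski (2017), hereafter FWS, proposed favored bandwidth independence screening (FBIS). It keeps a predictor when an information criterion prefers a small bandwidth to an infinite one. Their main result, Theorem 3, says that FBIS recovers exactly the important predictors with probability tending to one.

Theirs is the only proof we know, and it has four preparatory stages. A covering argument, after Hansen (2008), controls kernel averages uniformly. This yields a sup-norm rate for all $p$ regression estimates. The rate is transferred to the logarithms of the residual sums of squares. Finally, the trace expansion of Zhang (2003) is made uniform over the predictors, with some details omitted.

We show that much less information is needed. After the residual sum of squares is expanded, the squared estimation error can only count against selecting a predictor. For an unimportant predictor it can therefore be dropped, and for an important one only its sample average matters. The remaining cross term is small whether or not the estimate is accurate, because its two triangular parts are martingales with bounded coefficients. Kernel averages are then needed only at the sample points, where a union bound suffices.

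The ingredients have precedents. That estimation error has only a second-order effect on a residual sum of squares is familiar from variance estimation (Hall and Marron, 1990) and the nonparametric coefficient of determination (Doksum and Samarov, 1995). The martingale structure of quadratic forms was used by Hall (1984) and de Jong (1987), and for tail bounds by Ziemann (2025). The limit of the trace is known from Zhang (2003), though we derive it directly. The only result we quote in the proof is Bernstein's inequality.

Section 2 recalls the method and Section 3 contains the whole proof. Section 4 compares the hypotheses with those of FWS, including the requirements that their proof uses without stating. Section 5 closes the paper.

## 2. Method

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_p)^T$ and the law may depend on $n$. Let $S$ index the important predictors. Put
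$$g_j(x)=E(Y\mid X_j=x),\qquad \sigma_Y^2=\operatorname{Var}(Y),\qquad V_j=\sigma_Y^2-E\{Y-g_j(X_j)\}^2 .$$

Throughout, $h=(\log p/n)^{1/5}$, so that $nh^5=\log p$. For a kernel $K$, write $K_h(u)=K(u/h)/h$. The Nadaraya–Watson estimator is $\hat g_j=\hat\psi_j/\hat f_j$, where
$$\hat f_j(x)=\frac1n\sum_{k=1}^nK_h(X_{kj}-x),\qquad \hat\psi_j(x)=\frac1n\sum_{k=1}^nY_kK_h(X_{kj}-x).$$
Its smoothing matrix $\mathbf W_j$ has entries $W_{ik}=K_h(X_{kj}-X_{ij})/\{n\hat f_j(X_{ij})\}$. Given a penalty level $\tau>0$, define
$$\hat L_0=\frac1n\sum_i(Y_i-\bar Y)^2,\qquad \hat L_j=\frac1n\sum_i\{Y_i-\hat g_j(X_{ij})\}^2,\qquad \pi_j=\tau h^3(\operatorname{tr}\mathbf W_j-1).$$

The criteria of FWS are $IC_j(h)=\log\hat L_j+\pi_j$ and $IC_j(\infty)=\log\hat L_0$. FBIS returns $\hat S=\{j:IC_j(h)<IC_j(\infty)\}$. Equivalently,
$$j\in\hat S\iff \hat L_0-\hat L_j>\hat L_0(1-e^{-\pi_j}).\tag{1}$$

## 3. Theory

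In the following conditions, $B\ge1$ and $s>2$ are fixed constants.

**Condition 1.** *The kernel is bounded, with $K(0)>0$, $\int K=1$, $\int tK(t)\,dt=0$ and $\int t^2|K(t)|\,dt<\infty$.*

**Condition 2.** *We have $p\ge n$. Each $X_j$ takes values in $[0,1]$ and has a density $f_j$ satisfying, on that interval,*
$$\delta_n\le f_j\le B,\qquad |f_j''|\le B,\qquad E(|Y|^s\mid X_j=x)f_j(x)\le B,$$
*where $\delta_n>0$ and $\rho_n:=h^2/\delta_n\to0$. For $j\in S$, also $|(f_jg_j)''|\le B$.*

Since $\delta_n\le1$, this gives $h^2\le\rho_n\to0$.

**Condition 3.** *$E\exp(Y^2/B)\le B$ and $\sigma_Y^2\ge1/B$.*

**Condition 4.** *Either $K\ge0$, or $EK_h(X_j-x)\ge f_j(x)/B$ for all $j$ and all $x\in[0,1]$.*

The last condition restricts only signed kernels. It prevents cancellation in the denominator of $\hat g_j$.

Below, $n$ is large. The positive constants $c,C$ may change from line to line. They, and the bounds implied by $O(\cdot)$ and $o(\cdot)$, are nonrandom and uniform in $i$, $j$ and $x$. We say that an event holds *with high probability* if it fails with probability $O(p^{-2})$.

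**Lemma 1** (Bernstein's inequality). *Outside an event of probability at most $2p^{-3}$, the average of $n$ or $n-1$ independent copies of $Z$ differs from $EZ$ by*

*(a) $O(h^{5/2})$, if $E\exp(|Z|/C)\le C$;*

*(b) $O(h^2)$, if $|Z|\le C/h$ and $E|Z|\le C$.*

*Proof.* Suppose $E|Z-EZ|^k\le k!M^{k-2}v/2$ for all $k\ge2$. Then an average of $m$ copies deviates by more than $u$ with probability at most $2\exp[-mu^2/\{2(v+Mu)\}]$ (van der Vaart and Wellner, 1996, Lemma 2.2.11). Take $M,v=O(1)$ in (a) and $M,v=O(1/h)$ in (b), and use $nh^5=\log p$. □

Since $n\le p$, any $O(n)$ applications of Lemma 1 hold together with high probability.

We now fix $j$ and drop it from the notation, so the data are the pairs $(X_i,Y_i)$. Write $\psi=fg$ and $\epsilon=Y-g(X)$, and let $\mathbb P_n$ denote the sample average. By Condition 3 and Jensen's inequality, $E\exp\{\epsilon^2/(4B)\}\le B$. Thus Lemma 1(a) applies to $Y$, $Y^2$ and $\epsilon^2$. Condition 2 gives
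$$|g|^sf\le B,\qquad |\psi(x)|\le E(|Y|\mid X=x)f(x)\le2B.\tag{2}$$

To account for the endpoints of $[0,1]$, let $J_x=\{t:x+ht\notin[0,1]\}$ and put
$$\kappa(x)=1-\int_{J_x}K(t)\,dt,\qquad r(x)=h^2+h\int_{J_x}(1+|t|)|K(t)|\,dt .$$
For fixed $t$, the points $x\in[0,1]$ with $t\in J_x$ form a set of length at most $h|t|$. Hence
$$h^2\le r\le Ch,\qquad |1-\kappa|\le r/h,\qquad \int_0^1r(x)\,dx\le Ch^2.\tag{3}$$

**Lemma 2.** *Under Conditions 1–4, with high probability, at every sample point $X_i$,*
$$\hat f\ge cf,\qquad |\hat f-\kappa f|\le Cr,\qquad \sum_k|W_{ik}Y_k|\le C/\delta_n .$$
*If $j\in S$, then also $(\hat\psi-\kappa\psi)^2\le Chr$ at these points.*

*Proof.* Let $\bar f(x)=EK_h(X-x)$ and $\bar\psi(x)=E\{YK_h(X-x)\}$. Both $E|K_h(X-x)|$ and $E|YK_h(X-x)|$ are bounded, by $f\le B$ and (2).

Condition on $X_i=x$. For the other $n-1$ observations, apply Lemma 1(b) to $K_h(X-x)$, and Lemma 1(a) to $hYK_h(X-x)$ and to its absolute value. The $i$th observation contributes $K(0)/(nh)=O(h^4)$ to $\hat f$. It contributes $O(n^{-1/2}h^{-1})=O(h^{3/2})$ to $\hat\psi$, because $Y_i^2\le n\mathbb P_nY^2\le Cn$. So, with high probability, at every $X_i$,
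$$|\hat f-\bar f|\le Ch^2,\qquad|\hat\psi-\bar\psi|\le Ch^{3/2},\qquad \frac1n\sum_k|Y_kK_h(X_k-X_i)|\le C.\tag{4}$$

As $f$ and $f''$ are bounded on $[0,1]$, so is $f'$. Taylor's formula and $\int tK=0$ give
$$\bar f(x)=\kappa(x)f(x)-hf'(x)\int_{J_x}tK(t)\,dt+O(h^2)=\kappa(x)f(x)+O(r(x)).$$
In the same way, $\bar\psi=\kappa\psi+O(r)$ if $j\in S$. With (3) and (4), this proves the bounds on $\hat f-\kappa f$ and $\hat\psi-\kappa\psi$.

Next we check that $\bar f\ge cf$. By Condition 4 we may assume $K\ge0$. Condition 1 then provides $T$ such that $K$ has positive mass on both $[0,T]$ and $[-T,0]$. For $x\le1/2$ and $0\le t\le T$,
$$2f(x+ht)\ge f(x)+f(x+2ht)-Bh^2T^2\ge f(x),$$
since $h^2=o(\delta_n)$. Integrating against $K$ gives $\bar f(x)\ge cf(x)$. For $x>1/2$, use $[-T,0]$.

Now (4) and $h^2=o(\delta_n)$ give $\hat f\ge cf$. Dividing the last bound in (4) by $\hat f(X_i)$ finishes the proof. □

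The trace and the estimation error are both controlled by the average of $r/f$.

**Proposition 1.** *Under Conditions 1–4, with high probability, $\operatorname{tr}\mathbf W=\{1+o(1)\}K(0)/h$. If $j\in S$, then also $\mathbb P_n(\hat g-g)^2=o(\rho_n)$.*

*Proof.* We have $E(1/f)=1$, $E(r/f)=\int_0^1r\le Ch^2$ and $r/f\le Ch/\delta_n\le C/h$. Applying Lemma 1(a) to $\delta_n/f$ and Lemma 1(b) to $r/f$ gives
$$\mathbb P_n(1/f)=1+o(1),\qquad \mathbb P_n(r/f)\le Ch^2.\tag{5}$$

By definition, $\operatorname{tr}\mathbf W=K(0)h^{-1}\mathbb P_n(1/\hat f)$. At the sample points, Lemma 2 and (3) give
$$\Big|\frac1{\hat f}-\frac1f\Big|\le C\,\frac{r+|1-\kappa|f}{f^2}\le C\Big(\frac1{\delta_n}+\frac1h\Big)\frac rf .$$
By (5), the right side has average $O(\rho_n+h)=o(1)$. This proves the first claim.

For $j\in S$, write
$$\hat g-g=\frac{\hat\psi-\kappa\psi}{\hat f}-g\theta,\qquad \theta=1-\frac{\kappa f}{\hat f}.$$
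Lemma 2 gives $|\theta|\le C\min(1,r/f)$, so $\theta^2\le C(r/f)^{2-2/s}$. Also $g^2\le Cf^{-2/s}$ by (2). Therefore
$$(\hat g-g)^2\le C\,\frac{hr+r^{2-2/s}}{f^2}\le\frac{Ch^{1-2/s}}{\delta_n}\cdot\frac rf .$$
By (5), the right side has average $O(h^{1-2/s}\rho_n)=o(\rho_n)$. □

The next result replaces uniform convergence of the regression estimates. It requires no smoothness of $g$.

**Proposition 2.** *Under Conditions 1–4, for each $j$, with high probability, $|\mathbb P_n\{\epsilon(\hat g-g)\}|\le Ch^{1/2}\rho_n$.*

*Proof.* First let $a_i\in[-1,1]$ be any function of $X_1,\dots,X_n$ and $Y_1,\dots,Y_{i-1}$. Put $\lambda=h^{5/2}$ and $w(x)=E(\epsilon^2e^{|\epsilon|}\mid X=x)$, so that $n\lambda^2=\log p$ and $Ew(X)\le C$. Since $e^u\le1+u+u^2e^{|u|}$ and $E(\epsilon\mid X)=0$,
$$E\big(e^{\pm\lambda a_i\epsilon_i}\mid X_1,\dots,X_n,Y_1,\dots,Y_{i-1}\big)\le1+\lambda^2w(X_i).$$
Integrating out $Y_n,\dots,Y_1$ in turn, and then the $X_i$, yields
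$$E\exp\Big(\pm\lambda\sum_ia_i\epsilon_i\Big)\le\{1+\lambda^2Ew(X)\}^n\le p^{C}.$$
By Markov's inequality,
$$P\Big(\Big|\frac1n\sum_ia_i\epsilon_i\Big|>(C+3)h^{5/2}\Big)\le2p^{-3}.\tag{6}$$
The same bound holds with the order of the observations reversed.

Now split the error at $X_i$ as
$$\hat g(X_i)-g(X_i)=\underbrace{\sum_{k<i}W_{ik}Y_k-g(X_i)}_{U_i}+\underbrace{\sum_{k>i}W_{ik}Y_k}_{U_i'}+W_{ii}Y_i .$$
By Lemma 2 and (2), with high probability all $|U_i|$ and $|U_i'|$ are at most a nonrandom $b=C/\delta_n$. Apply (6) to $a_i=b^{-1}U_i\mathbf 1\{|U_i|\le b\}$, and its reversed form to $b^{-1}U_i'\mathbf 1\{|U_i'|\le b\}$. The first two parts then contribute $O(bh^{5/2})=O(h^{1/2}\rho_n)$ to the cross term.

The diagonal contributes at most $C(nh\delta_n)^{-1}\mathbb P_n(\epsilon^2+Y^2)=O(h^2\rho_n)$. □

It remains to separate the important predictors from the others.

**Condition 5.** *There is a sequence $C_n$ with $C_n/\rho_n\to\infty$ such that $V_j\ge C_n$ for $j\in S$. For $j\notin S$, $V_j\le\rho_n$.*

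**Theorem 1.** *Suppose that Conditions 1–5 hold and that $\tau$, which may depend on $n$, satisfies*
$$\liminf_{n\to\infty}\tau K(0)\delta_n\sigma_Y^2>1,\qquad \tau h^2=o(C_n).\tag{7}$$
*Then $P(\hat S=S)=1-O(1/p)\to1$.*

*Proof.* Lemma 1(a) gives $\hat L_0=\sigma_Y^2+O(h^{5/2})$ and $\mathbb P_n\epsilon^2=\sigma_Y^2-V_j+O(h^{5/2})$, where $h^{5/2}=o(\rho_n)$. By a union bound, these estimates and Propositions 1 and 2 hold for all $j$ at once with probability $1-O(1/p)$. We work on this event.

Expanding $\hat L_j=\mathbb P_n\{\epsilon-(\hat g-g)\}^2$ gives
$$\hat L_0-\hat L_j=V_j-\mathbb P_n(\hat g_j-g_j)^2+o(\rho_n),\qquad \pi_j=\{1+o(1)\}\tau K(0)h^2.\tag{8}$$

Let $j\in S$. By Proposition 1, the left side of the inequality in (1) is at least $C_n-o(\rho_n)=\{1-o(1)\}C_n$. The right side is at most $\hat L_0\pi_j=o(C_n)$. Hence $j\in\hat S$.

Let $j\notin S$. Dropping the square in (8), the left side is at most $\{1+o(1)\}\rho_n$. By (7), $\pi_j\ge(1+\eta)\rho_n/\sigma_Y^2$ for some fixed $\eta>0$. Since $1-e^{-u}$ is increasing and $\rho_n/\sigma_Y^2\to0$, the right side is at least $\{1+\eta-o(1)\}\rho_n$. Hence $j\notin\hat S$. □

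## 4. Relation to the original statement

Nothing in this section is needed for the proof above.

### 4.1. The conditions

Theorem 3 of FWS asserts $P(\hat S=S)\to1$ under their Conditions 1–7 when $\tau\mathcal K(0)>(2A_1+1)/\delta_n$. Here $\mathcal K(0)$ is the limit of $h\operatorname{tr}\mathbf W_j$, which equals $K(0)$ by Proposition 1.

Their Conditions 3 and 5 contain our Condition 2, and their Condition 7 gives our Condition 5. Their Condition 6 bounds an exponential moment of $(Y_1-\bar Y)^2$. Since $E(Y_1-\bar Y\mid Y_1)=(1-1/n)(Y_1-EY)$ and $E|Y|^s$ is bounded, Jensen's inequality gives the moment bound in our Condition 3. The variance $\sigma_Y^2$ is treated there as a positive constant.

We use neither their Condition 2, on smoothness of $K$, nor their Condition 4. Avoiding the latter matters. It bounds $\operatorname{Var}\{YK_h(X_j-x)\}$ uniformly over all bandwidths. Yet the means are bounded and, as $h\to0$,
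$$\int_0^1E\{Y^2K_h^2(X_j-x)\}\,dx\sim h^{-1}EY^2\int K^2 .$$
Read literally, that condition allows only $Y=0$.

Three of our requirements are used in the proof of FWS but are absent from their list.

1. The kernel moments in Condition 1 are what give the $O(h^2)$ bias in the proof of their Theorem 2.
2. Their equation (10) replaces $E\hat f_j$ by $f_j$ with negligible relative error, which is stronger than Condition 4. Our condition is automatic for nonnegative kernels, and Example 2 shows that it cannot be dropped for signed ones.
3. Their treatment of $j\in S$ needs the penalty to be dominated by the signal. Our bound $\tau h^2=o(C_n)$ is automatic for constant $\tau$, and more generally for $\tau=O(1/\delta_n)$.

### 4.2. The penalty

The constant $A_1$ comes from Proposition 1 of FWS, which asserts only its existence and remains valid if it is enlarged. Their threshold implies ours as soon as $(2A_1+1)\sigma_Y^2>1$. In particular, every $A_1>0$ works when $\sigma_Y\ge1$. The next example shows that the constant $1$ in (7) cannot be lowered.

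**Example 1.** Let $Y=X_1+\varepsilon$, with $X_1$ uniform and $\varepsilon$ an independent standard normal variable. Let $X_2$ equal $X_1$ with probability $q$ and be an independent uniform variable otherwise. Take all other predictors independent and uniform. Then $S=\{1\}$, $\delta_n=1$, $g_2$ is linear and $V_2=q^2/12$.

Suppose that $K\ge0$ and that $\tau$ is a constant with $\tau K(0)\sigma_Y^2<a<1$. Choose $q$ so that $V_2=ah^2$, which satisfies Condition 5. Proposition 1 used $j\in S$ only through the smoothness of $f_jg_j$, so its error bound applies to $j=2$. By (1) and (8), $P(2\in\hat S)\to1$.

In the same model, $\tau h^2\to\infty$ gives $P(\hat S=\emptyset)\to1$. So some upper bound on $\tau$ is also necessary.

### 4.3. Signed kernels

**Example 2.** Take the model of Example 1 with $q=0$, $p=n$ and any constant $\tau$. Let $K$ be even, continuous and piecewise linear, with $K(0)>0$ and $\int_0^1K=-1/2$. Let it vanish on $[1,2]\cup[3,\infty)$ and form a symmetric triangle of area one on $[2,3]$. All our conditions except Condition 4 hold, as do Conditions 1–3 and 5–7 of FWS.

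Fix $j=1$. For $x\in[h,2h]$ we have $\bar f(x)=0$ and $\bar\psi(x)=5h/2$. The bounds (4) did not use Condition 4, so $|\hat g|\ge c/h$ at the $\{1+o_p(1)\}nh$ sample points in this interval. Thus $\hat L_1\to\infty$ in probability.

The penalty cannot offset this, because $h^2\mathbb P_n|1/\hat f|\to0$ in probability. To see this, note first that points in $[3h,1-3h]$ contribute $O(h^2)$ by (4). For any other $X_i$, consider the points lying between $2h$ and $5h/2$ from it on the inner side. Their number $m$ is at least $nh/4$, except with probability $e^{-cnh}$.

Condition on which points these are and on the positions of all the others. Then $nh\hat f(X_i)$ is a constant plus a sum of $m$ independent uniform variables on $[0,2]$. Such a sum has density $O(m^{-1/2})$, so $\hat f(X_i)$ has conditional density at most $C\sqrt{nh}$.

It follows that, with probability tending to one, all these points have $|\hat f(X_i)|\ge n^{-2}$. Also, the conditional mean of $|\hat f(X_i)|^{-1}\mathbf 1\{|\hat f(X_i)|\ge n^{-2}\}$ is $O(\sqrt{nh}\log n)$. A point falls outside $[3h,1-3h]$ with probability $6h$, so these points contribute
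$$O_p(h^3\sqrt{nh}\log n)=O_p(h\log^{3/2}n)=o_p(1).$$
Hence $\pi_1\to0$ in probability and $P(1\in\hat S)\to0$.

## 5. Discussion

Equation (8) explains why FBIS works. The observed gain in fit exceeds the explained variance $V_j$ by at most $o(\rho_n)$, and it matches $V_j$ to that accuracy when $f_jg_j$ is smooth. The penalty is asymptotically the same for all predictors.

Proposition 2 uses only that the weights depend on the design, together with bounds on $\sum_k|W_{ik}Y_k|$ and $W_{ii}$. It therefore applies to any linear smoother obeying those bounds. Like the theorem of FWS, our result concerns marginal screening and does not cover their iterative procedure.

## References

Chang, J., Tang, C. Y. and Wu, Y. (2016). Local independence feature screening for nonparametric and semiparametric models by marginal empirical likelihood. *Ann. Statist.* 44, 515–539.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 261–277.

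Doksum, K. and Samarov, A. (1995). Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist.* 23, 1443–1473.

Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* 106, 544–557.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* 70, 849–911.

Feng, Y., Wu, Y. and Stefanski, L. (2017). Nonparametric independence screening via favored smoothing bandwidth. arXiv:1711.10411.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* 77, 415–419.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.

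van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Zhang, C. (2003). Calibrating the degrees of freedom for automatic data smoothing and effective curve checking. *J. Amer. Statist. Assoc.* 98, 609–628.

Ziemann, I. (2025). An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881.
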